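# Renewal Horizon Policy Search: When Combining Reinforcement Learning & Imitation Learning Outperforms the Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an expert's exact cost-to-go, one-step imitation never loses to the expert, and neither does solving the full reinforcement learning problem. We ask which methods between these extremes share this property. We consider every policy gradient that weights future shaped costs by a fixed sequence, which we call its window. Its rest points are always at least as good as the expert if and only if the window is a *renewal sequence*. This excludes Truncated Horizon Policy Search (THOR) for every horizon $1<k<\infty$. For every monotone window we compute the exact worst-case loss to the expert. For THOR with an $\epsilon$-optimal expert it is $\gamma^k\epsilon/((1-\gamma)(1-\gamma^k))$. For renewal windows we find the exact guaranteed improvement and the exact sensitivity to oracle error, both of which depend on a single weight. Finally, natural gradient training stays at least as good as the expert if and only if the window is geometric.

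## 1 Introduction

Imitation learning (IL) with a cost-to-go oracle has a basic guarantee: the policy that is greedy for the expert's cost-to-go, which AggreVaTe seeks (Ross & Bagnell, 2014), is no worse than the expert at any state. Reinforcement learning (RL) seeks an optimal policy, which has the same property. Several methods interpolate between the two in order to improve further on the expert without paying for the full horizon. THOR (Sun et al., 2018) shapes the cost with the oracle and truncates the policy gradient after $k$ steps. LOLS (Chang et al., 2015) mixes expert and learner roll-outs. Generalized Advantage Estimation (GAE; Schulman et al., 2016), with the oracle as its critic, weights the shaped costs geometrically.

Does a method between IL and RL inherit the guarantee that both ends enjoy? We show that this depends on the shape of the weights. Let $h_j$ be the weight on the shaped cost $j$ steps ahead, and let $\lambda\in[0,1]$. With an exact oracle there are three cases.

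| Window | Examples | Rest points never lose to the expert | Training never loses to the expert |
|---|---|---|---|
| Geometric, $h_j=\lambda^j$ | AggreVaTe, GAE, RL | yes | yes |
| Any other renewal sequence | LOLS mixture, averages of GAE | yes | no |
| Everything else | THOR, truncated GAE | no | no |

Here $h$ is a renewal sequence if $h_j$ is the probability that some renewal process has an epoch at time $j$ (Feller, 1968).

### 1.1 Related Work and Our Contribution

Sun et al. (2018) bound the loss of a policy that is assumed to minimize the $k$-step objective at all states simultaneously. Efroni et al. (2018) prove policy improvement for exact $k$-step lookahead. Both results optimize the later actions in the window for the benefit of the first state. A policy gradient takes those actions from the current policy, which chose them using other windows. Our negative results concern this gradient and contradict neither theorem.

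The closest positive results are for geometric windows. Efroni et al. prove improvement, with contraction factor $\gamma(1-\lambda)/(1-\gamma\lambda)$, by reducing to an MDP with discount $\gamma\lambda$. Cheng et al. (2020, 2021) develop geometric weighting for imitation and for heuristics. Eq. (11) below generalizes the weighted performance difference lemma of Cheng et al. (2020). Other windows have no such reduction to a smaller discount.

For mixed roll-outs, Chang et al. (2015) bound a combination of two regrets; see also Cheng et al. (2018). The LOLS bound has an error term that can stay positive even for unrestricted policies (Chang et al., 2023). Sun et al. point out that it leaves the improvement over the expert unquantified. Daley et al. (2024) study general windows for policy evaluation, where nonincreasing weights guarantee convergence.

Our rest points are consistent plans in the sense of Strotz (1955). Kleinberg et al. (2016) bound the cost of such plans for present-biased agents on graphs. Sáez-Martí & Weibull (2005) rewrite a discount function as weights on the total utilities of future selves, which is the case $\sigma=0$ of our Lemma A.1. The oscillator in Appendix D adapts the three-player matching pennies of Jordan (1993).

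We contribute the exact worst-case loss of every monotone window (Theorem 3.1) and the two characterizations in the table (Theorems 3.3 and 4.1). We also extend the geometric improvement bound, with optimal constants, to the largest class of windows on which it can hold (Theorem 3.4). At tabular rest points, this removes the error term for LOLS and quantifies its improvement.

## 2 Preliminaries

We consider finite MDPs with real costs $c(s,a)$, transitions $P_{sa}$, and a fixed discount $\gamma\in(0,1)$. Action sets may depend on the state. Policies are stationary, possibly stochastic, and otherwise unrestricted. We write $P_\pi$ for the transition matrix of $\pi$, $K_\pi=\gamma P_\pi$, and $g_\pi(s)=\sum_a\pi(a|s)g(s,a)$. The costs-to-go of $\pi$, the expert $\pi^e$, and an optimal policy are $V^\pi$, $V^e$, and $V^*$. Inequalities between functions hold pointwise, and $\|\cdot\|$ is the maximum norm. We identify a sequence $g$ with the series $g(z)=\sum_jg_jz^j$.

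### 2.1 Cost Shaping

An oracle $\hat V$ defines the shaped cost $c'(s,a)=c(s,a)+\gamma P_{sa}\hat V-\hat V(s)$ (Ng et al., 1999). Telescoping gives

$$V^\pi-\hat V=(I-K_\pi)^{-1}c'_\pi. \tag{1}$$

The oracle is *exact* if $\hat V=V^e$. In that case $c'$ is the expert's disadvantage function $A^e$, and $A^e_{\pi^e}=0$.

### 2.2 Windows and Rest Points

A *window* is a bounded real sequence $h$ with $h_0=1$. It is *monotone* if it is nonnegative and nonincreasing. Define

$$Q_h^\pi(s,a)=\mathbb E\Big[\sum_{j\ge0}h_j\gamma^jc'(s_j,a_j)\,\Big|\,s_0=s,\ a_0=a,\ \text{then }\pi\Big]. \tag{2}$$

The associated policy gradient is $\mathbb E[\nabla\ln\pi(a|s)\,Q_h^\pi(s,a)]$. THOR uses $h_j=\mathbf 1[j<k]$.

We call $\pi$ a *rest point* if, at every state $s$, it uses only actions minimizing $Q_h^\pi(s,\cdot)$. This is the first-order stationarity condition on the policy simplices when every state has positive weight. Since $Q_h^\pi$ is continuous in $\pi$, rest points exist by Kakutani's theorem.

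## 3 Effect of the Window on Policy Improvement

A small example shows what can go wrong for THOR with $k=2$. The expert moves from $s_0$ to $x_1$ and terminates there, at no cost. At $x_1$ one may instead pay $1$ to reach $x_2$. At $x_2$ the expert terminates for free, but one may also terminate at cost $-2/\gamma$. The learner correctly makes this investment. From $s_0$, however, its window contains the payment and misses the return, so the expert's action appears to cost $\gamma$. If $s_0$ also offers termination at cost $\gamma/2$, the learner takes it and loses to the expert.

To measure this effect in general, we factor the window. There is a unique pair of nonnegative sequences $\nu,\sigma$, with zero constant terms and disjoint supports, such that

$$h(z)=\frac{1-\sigma(z)}{1-\nu(z)}. \tag{3}$$

Indeed, comparing coefficients shows that $\nu_n$ and $\sigma_n$ must be the positive and negative parts of $h_n-\sum_{j=1}^{n-1}\nu_jh_{n-j}$.

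**Theorem 3.1.** *Let $h$ be monotone. Then $\sigma(\gamma)<1$. If the oracle is exact and $A^e\ge-\epsilon$, every rest point satisfies*

$$V^\pi-V^e\le\frac{\sigma(\gamma)}{1-\sigma(\gamma)}\cdot\frac{\epsilon}{1-\gamma}. \tag{4}$$

*For every monotone $h$, every $\gamma$ and every $\epsilon>0$, this bound is the supremum of $V^\pi(s)-V^e(s)$ over such instances. It is approached by deterministic MDPs with at most two actions per state and a unique rest point.*

The hypothesis $A^e\ge-\epsilon$ holds whenever $\|V^e-V^*\|\le\epsilon$, because $A^e(s,a)+V^e(s)\ge V^*(s)$.

**Corollary 3.2.** *Let $k\ge2$.*

1. *The worst-case loss of THOR to the expert is exactly*
$$\frac{\gamma^k\,\epsilon}{(1-\gamma)(1-\gamma^k)}.$$
*It is approached even when $\|V^e-V^*\|\le\epsilon$ and the expert is arbitrarily close to optimal at the start state.*
2. *Among monotone windows with $h_1=\lambda>0$ and $h_k=0$, the unique minimizer of (4) is truncated GAE, $h_j=\lambda^j\mathbf 1[j<k]$. It has $\sigma(\gamma)=(\gamma\lambda)^k$.*

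The proofs are in Appendix A. THOR's worst-case loss is thus zero at $k=1$, of order $\epsilon/(1-\gamma)^2$ at $k=2$, and positive for every finite $k\geq2$.

### 3.1 Outperforming the Expert

For any window, define the formal series $f(z)=1-1/h(z)$. The window is a *renewal sequence* if all $f_j\ge0$ and $\sum_jf_j\le1$. For monotone windows, this is equivalent to $\sigma=0$. The next theorem does not require monotonicity.

**Theorem 3.3.** *For an exact oracle and any window $h$, the following are equivalent.*

1. *For every MDP and expert, every rest point satisfies $V^\pi\le V^e$.*
2. *For every MDP and expert, some rest point satisfies $V^\pi\le V^e$.*
3. *$h$ is a renewal sequence.*

The proof is in Appendix B. The criterion does not involve $\gamma$. A renewal sequence with $f_m>0$ has $h_{nm}\ge f_m^n>0$ for all $n$. Hence AggreVaTe's is the only finitely supported window with the guarantee.

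We next quantify the improvement, allowing an imperfect oracle.

**Theorem 3.4.** *Let $h$ be a renewal sequence and $\lambda=h_1$. Let $\delta=\max(\hat V-V^e)-\min(\hat V-V^e)$. Let $G\le0$ be the optimal cost-to-go for cost $A^e$ and discount $\gamma\lambda$. Every rest point satisfies*

$$V^\pi\le V^e+G+\frac{\gamma(1-\lambda)}{1-\gamma}\,\delta, \tag{5}$$

$$\|V^\pi-V^*\|\le\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\,\|V^e-V^*\|+\frac{\gamma(1-\lambda)}{1-\gamma}\,\delta. \tag{6}$$

*For every renewal sequence, neither coefficient in (6) can be decreased.*

The proof is in Appendix C. Since $G(s)\le\min_aA^e(s,a)$, an exact oracle gives strict improvement at some state unless the expert is optimal. The weights beyond $h_1$ decide whether the guarantee holds, but they do not affect its constants.

## 4 Practical Algorithm

THOR is implemented with natural gradient steps. For tabular softmax policies and exact expectations, these take the multiplicative form below (see Agarwal et al., 2021).

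> **Algorithm 1: Policy search with window $h$**
>
> **Input:** oracle $\hat V$, step size $\eta>0$, full-support policy $\pi_0$.
>
> For $t=0,1,\dots$: evaluate $Q_h^{\pi_t}$ and set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(-\eta Q_h^{\pi_t}(s,a))$.

On all the lower-bound instances of Section 3, Algorithm 1 converges to the bad rest point from every full-support initialization (Lemma A.2). In general it need not converge, so a guarantee for its iterates is a stronger requirement.

**Theorem 4.1.** *Fix $\eta>0$. Run Algorithm 1 with an exact oracle, starting from a full-support expert $\pi_0=\pi^e$. If $h_j=\lambda^j$ with $\lambda\in[0,1]$, then $V^{\pi_t}\le V^e$ for all $t$. For every other window, there are an MDP, a full-support expert and a state $s_0$ with*

$$\limsup_{t\to\infty}V^{\pi_t}(s_0)>V^e(s_0).$$

The first half follows from standard monotonicity of the natural gradient. The second half says that every other window can lose to the expert infinitely often, by a fixed margin. The proof is in Appendix D.

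### 4.1 Interpretation using Renewal Times

Draw independent gaps with law $f$, assigning any missing mass to $\infty$. Let $0=T_0<T_1<\cdots$ be their finite partial sums. Then $h_j$ is the probability that $j$ is one of the $T_i$, so $\sum_i\gamma^{T_i}c'(s_{T_i},a_{T_i})$ is an unbiased estimate of (2).

At time $T_1$ this estimator starts afresh. A state therefore evaluates the future through the objectives that later states themselves minimize. Each later state can choose the expert's action, which keeps all these objectives nonpositive. If some $f_j$ is negative, an improvement $j$ steps ahead counts against the path leading to it, as in the example of Section 3.

### 4.2 Connection to IL and RL

AggreVaTe, GAE and RL have $f=0$, $f=\lambda z$ and $f=z$. Every renewal sequence satisfies $h_j\ge h_1^j$, so GAE is the pointwise smallest window with a given guarantee (6).

LOLS rolls out the expert with probability $\beta$ and the learner otherwise. Up to a state baseline, its action values are (2) with

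$$h=(1,\,1-\beta,\,1-\beta,\dots),\qquad f(z)=\frac{(1-\beta)z}{1-\beta z}.$$

Its rest points therefore never lose to the expert. They multiply the expert's suboptimality by at most $\gamma\beta/(1-\gamma+\gamma\beta)$, and this factor is exact.

## 5 Examples

We report no simulations. The table evaluates the exact worst-case loss (4), in units of $\epsilon$, at $\gamma=0.99$.

| $k$ | 1 | 2 | 10 | 50 | 100 | 200 |
|---|---|---|---|---|---|---|
| THOR | 0 | 4925 | 946 | 153 | 57.7 | 15.5 |
| Truncated GAE, $\lambda=0.95$ | 0 | 766 | 118 | 4.9 | 0.22 | 0.0005 |

Kaluza (1928) proved that $f\ge0$ whenever $h_0=1$, $h_j>0$ and $h_j^2\le h_{j-1}h_{j+1}$ for all $j\ge1$. Theorem 3.4 therefore covers all averages of GAE windows, and the hyperbolic windows $h_j=1/(1+j/k)$.

The window $(1,0,\lambda,0,\lambda^2,\dots)$ has $f=\lambda z^2$ and is also covered. Monotonicity, the recency condition of Daley et al. (2024), is thus neither necessary nor sufficient for policy improvement.

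## 6 Conclusion

An interpolation between IL and RL keeps the policy improvement guarantee at its rest points exactly when its window is a renewal sequence. It keeps the guarantee throughout natural gradient training exactly when the window is geometric. For monotone windows, the factorization (3) gives the exact cost of failing the first condition. These are worst-case results for unrestricted policies and exact expectations. They do not address sampling error or function approximation.

## A Proof of Theorem 3.1 and Corollary 3.2

We begin with tools used in all the proofs. For a policy $\pi$, put

$$D=(Q_h^\pi)_\pi=h(K_\pi)c'_\pi,\qquad W=\sum_{j\ge1}h_j\gamma^jP_\pi^{j-1}c'_\pi .$$

Then $Q_h^\pi(s,a)=c'(s,a)+P_{sa}W$. At a rest point, every policy $\pi'$ satisfies

$$D\le c'_{\pi'}+P_{\pi'}W. \tag{7}$$

Call an MDP *acyclic* if its states can be ordered so that every transition moves forward, except at a final absorbing state $\bot$. That state has one action, of cost zero, and $\hat V(\bot)=0$. Thus $D(\bot)=W(\bot)=0$.

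**Lemma A.1.** *Suppose $(1-\nu)h=1-\sigma$ for real sequences with $\nu_0=\sigma_0=0$. If $\nu$ and $\sigma$ are bounded, or the MDP is acyclic, then*

$$W=\sum_{j\ge1}\gamma^jP_\pi^{j-1}(\nu_jD-\sigma_jc'_\pi). \tag{8}$$

*Proof.* Divide $h-1=\nu h-\sigma$ by $z$, substitute $z=K_\pi$, and apply both sides to $\gamma c'_\pi$. The sums converge absolutely in the first case and are finite in the second. ∎

A deterministic policy is *strict* if its action uniquely minimizes $Q_h^\pi(s,\cdot)$ at every state.

**Lemma A.2.** *In an acyclic MDP, a strict policy $\pi$ is the only rest point. Algorithm 1 converges to it from every full-support initialization.*

*Proof.* The action values at $s$ depend continuously on the policy, and only on its behavior at later states. Use backward induction. A rest point that agrees with $\pi$ after $s$ must agree at $s$. If the iterates converge to $\pi$ after $s$, then $\pi(s)$ eventually has the smallest action value by a fixed margin, so its probability tends to one. ∎

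**Chains.** A *chain over $v$* consists of new states $x_1,\dots,x_n$, with $x_{n+1}=\bot$. At $x_j$, the action *exit* costs zero and moves to $v$. The action *go* has shaped cost $a_j$ and moves to $x_{j+1}$. The expert always exits, so $V^e=0$ in any MDP built from chains.

We evaluate $D$ and $W$ under the policy that always goes, and write

$$d_j=D(x_j)=a_j+W(x_{j+1}).$$

The last term depends only on $a_{j+1},\dots,a_n$. Working backward, we may therefore prescribe either $a_j$ or $d_j$ at each state. With an exact oracle, going is strictly preferred at $x_j$ exactly when $d_j<W(v)$.

**Proof of Theorem 3.1.**

*The factors are bounded.* Let $w=1-(1-z)h$. Then $w_0=0$, $w_j=h_{j-1}-h_j\ge0$, and $\sum_jw_j\le1$. Let $r=(1-\nu)/(1-z)$, so that $r_n=1-\sum_{j\le n}\nu_j$. The identity $r(1-w)=1-\sigma$ gives, for $n\geq1$,

$$r_n=\sum_{j=1}^nw_jr_{n-j}-\sigma_n.$$

We claim $r_n\ge0$, by induction from $r_0=1$. If $\sigma_n=0$, this follows from the display. Otherwise $\nu_n=0$ and $r_n=r_{n-1}$.

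Hence $\sum_j\nu_j\le1$ and $\sigma_n\le\sum_{j<n}\nu_jh_{n-j}\le1$. Both series converge at $\gamma$, and

$$1-\sigma(\gamma)=(1-\nu(\gamma))h(\gamma)>0. \tag{9}$$

*Upper bound.* Let $\mu=\max D$. Apply (7) with $\pi'=\pi^e$, and then (8). This gives $\mu\le\nu(\gamma)\mu+\sigma(\gamma)\epsilon$, so

$$\mu\le M^*:=\frac{\sigma(\gamma)\epsilon}{1-\nu(\gamma)}.$$

By (1), $D=(I-w(K_\pi))(V^\pi-V^e)$. The matrix $(I-w(K_\pi))^{-1}$ is nonnegative, with row sums $1/(1-w(\gamma))=1/((1-\gamma)h(\gamma))$. Therefore

$$V^\pi-V^e\le\frac{M^*}{(1-\gamma)h(\gamma)},$$

which is (4) by (9).

*Lower bound.* There is nothing to prove if $\sigma=0$. Otherwise choose $n$ so that $\bar\sigma=\sum_{j\le n}\sigma_j\gamma^j>0$. Put $\bar\nu=\sum_{j\le n}\nu_j\gamma^j$ and fix $0<\tau\le\epsilon\min(\bar\sigma,1-\bar\sigma)$.

Suppose we have built a state $v$ with $W(v)=M\ge0$. Initially $v=\bot$ and $M=0$. Add a chain of length $n$ over $v$, prescribing

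$$a_j=-\epsilon\ \text{ if }\sigma_j>0,\qquad d_j=M-\tau\ \text{ otherwise}.$$

We claim that $a_j\ge-\epsilon$ and $d_j\le M-\tau$ for all $j$. If this holds beyond $j$, then (8) gives

$$d_j-a_j=W(x_{j+1})\le\bar\nu M+\bar\sigma\epsilon\le M-\tau+\epsilon.$$

Whichever of the two claimed inequalities was prescribed as an equality, the other follows. Thus going is strictly preferred, and $A^e\ge-\epsilon$.

Since $\nu$ and $\sigma$ have disjoint supports, (8) also gives

$$W(x_1)=\bar\nu(M-\tau)+\bar\sigma\epsilon>0.$$

Repeat the construction with $x_1$ as the new $v$. The values of $M$ converge to $(\bar\sigma\epsilon-\bar\nu\tau)/(1-\bar\nu)$, which tends to $M^*$ as $n\to\infty$ and $\tau\to0$.

After finitely many repetitions, add a final chain of length $L$ over $v$, with all $a_j=b$ and $0<b<M/h(\gamma)$. Here $d_j\le bh(\gamma)<M$. Always going is therefore strict in the whole MDP, and is its unique rest point. From the first state of the final chain it costs $b(1-\gamma^L)/(1-\gamma)$, while the expert costs zero. This approaches $M^*/((1-\gamma)h(\gamma))$. ∎

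**Proof of Corollary 3.2.** For truncated GAE, $h=(1-(\lambda z)^k)/(1-\lambda z)$. Since $k\ge2$, this is the factorization (3). THOR is the case $\lambda=1$.

For THOR, take $n=k$ in the construction. Each repeated chain has

$$a_k=-\epsilon,\qquad a_{k-1}=M-\tau+\gamma\epsilon,\qquad a_j=(1-\gamma)(M-\tau)\quad(j<k-1).$$

Let $U=-\epsilon$ at the last state of each repeated chain, $U(\bot)=0$, and $U=-\tau$ elsewhere. Every transition $s\to s'$ satisfies $U(s)\le c(s,a)+\gamma U(s')$. Hence $U\le V^*\le V^e=0$. The expert is $\epsilon$-optimal everywhere and $\tau$-optimal at the start, which proves part 1.

For part 2, we have $\nu_1=\lambda$, so

$$\sigma_j=\sum_{i=1}^j\nu_ih_{j-i}-h_j\ge\lambda h_{j-1}-h_j. \tag{10}$$

Telescoping gives $\sum_{j\le k}\lambda^{-j}\sigma_j\ge1$. Therefore

$$\sigma(\gamma)\ge\sum_{j\le k}(\gamma\lambda)^j\lambda^{-j}\sigma_j\ge(\gamma\lambda)^k.$$

Equality forces $\sigma_j=0$ for $j<k$ and equality in (10) for $j\le k$. Then $h_j=\lambda h_{j-1}$ for $1\le j<k$. ∎

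## B Proof of Theorem 3.3

Statement 3 implies statement 1 by (5) with $\delta=0$, which is proved independently in Appendix C. Statement 1 implies statement 2 because rest points exist.

Now suppose $h$ is not a renewal sequence. Then some $f_m<0$. Indeed, if all $f_j\ge0$, the identity $h=1+fh$ gives $0\le f_j\le h_j$. Both series then converge on $[0,1)$, where $1-f=1/h>0$. This forces $\sum_jf_j\le1$, a contradiction.

Build a chain of length $m$ over $\bot$, with $d_m=-1$ and $d_j=-\tau<0$ for $j<m$. Going is strictly preferred. Lemma A.1 with $(\nu,\sigma)=(f,0)$ gives

$$W(x_1)=-f_m\gamma^m-\tau\sum_{j<m}f_j\gamma^j,$$

which is positive for small $\tau$. Add a one-state chain $s_0$ over $x_1$ whose go action costs $W(x_1)/2$. Always going is strict, so it is the only rest point. It has $V^\pi(s_0)>0=V^e(s_0)$, so statement 2 fails. ∎

## C Proof of Theorem 3.4

Let $r=(1-f)/(1-z)$. Its coefficients lie in $[0,1]$, and $r_0=1$. By (1), every policy satisfies

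$$V^\pi-\hat V=r(K_\pi)D. \tag{11}$$

**Proof of (5).** Adding a constant to $\hat V$ shifts all action values equally. We may therefore assume that $\xi=V^e-\hat V$ takes values in $[0,\delta]$. Note that $c'(s,a)=A^e(s,a)+\xi(s)-\gamma P_{sa}\xi$.

Let $\pi'$ attain $G$, so that $A^e_{\pi'}=G-\gamma\lambda P_{\pi'}G$. We have $G\le0$ because the expert has value zero for cost $A^e$. Put $Z=D-\xi-G$ and $\mu=\max Z$, so that $D\le\mu+\delta$. By (7),

$$Z\le P_{\pi'}(W-\gamma\xi-\gamma\lambda G).$$

Since $f_1=\lambda$, Lemma A.1 gives

$$
\begin{aligned}
W-\gamma\xi-\gamma\lambda G
&=\gamma\lambda Z-\gamma(1-\lambda)\xi+\sum_{j\ge2}f_j\gamma^jP_\pi^{j-1}D\\
&\le\gamma\lambda\mu+(f(\gamma)-\gamma\lambda)(\mu+\delta).
\end{aligned}
$$

Thus $\mu$ is at most the last expression. Rearranging gives $(1-f(\gamma))(\mu+\delta)\le(1-\gamma\lambda)\delta$. By (11),

$$
\begin{aligned}
V^\pi-V^e&\le D-\xi+(r(\gamma)-1)(\mu+\delta)\\
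&\le G-\delta+r(\gamma)(\mu+\delta)
\le G-\delta+\frac{1-\gamma\lambda}{1-\gamma}\delta,
\end{aligned}
$$

which is (5).

**Proof of (6).** Let $u=V^e-V^*$ and $K=K_{\pi^*}$ for an optimal policy $\pi^*$. Then $A^e_{\pi^*}=-(I-K)u$, so

$$u+G\le u-(I-\lambda K)^{-1}(I-K)u=(1-\lambda)(I-\lambda K)^{-1}Ku\le\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\|u\|.$$

This is the contraction estimate of Efroni et al. (2018). Together with (5), it gives (6).

Both coefficients vanish when $\lambda=1$, so assume $\lambda<1$ from now on.

**The first coefficient is sharp.** Fix $g$ with $(1-\gamma)/(1-\gamma\lambda)<g\le1$. Take a line of $n$ states ending in $\bot$, with an exact oracle. At each state the expert moves to $\bot$ at cost zero. A second action moves to $\bot$ at cost $-g$. A third advances along the line at cost $-(1-\gamma)$.

Always taking the second action is strict, because the third then has action value at least $-(1-\gamma)-\gamma\lambda g>-g$. Every path costs at least $-1$, so $\|V^e-V^*\|\le1$. At the first state $V^\pi-V^*\ge1-\gamma^n-g$, which approaches $\gamma(1-\lambda)/(1-\gamma\lambda)$.

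**The second coefficient is sharp.** We use chains with the oracle $\hat V=-\xi$. Suppose $v$ has $\xi(v)=0$ and $W(v)=M$, starting from $v=\bot$. Add a chain of length $n$ over $v$, with $\xi(x_1)=0$ and $\xi(x_j)=\delta$ for $2\le j\le n$. Exiting at $x_j$ has action value $\xi(x_j)+M$. Prescribing $d_j=\xi(x_j)+M-\tau$ therefore makes going strictly preferred. With $\bar f=\sum_{j\le n}f_j\gamma^j$, we obtain

$$W(x_1)=\bar f(M-\tau)+(\bar f-\gamma\lambda)\delta. \tag{12}$$

Repeating this with large $n$ and small $\tau$ brings $M+\delta$ arbitrarily close to $(1-\gamma\lambda)\delta/(1-f(\gamma))$. Add a final chain of length $L$, with $\xi=\delta$ throughout and $d_j=\delta+M-\tau$. By (11), its first state has

$$V^\pi=-\delta+(\delta+M-\tau)\sum_{j<L}r_j\gamma^j,$$

which approaches $\gamma(1-\lambda)\delta/(1-\gamma)$.

It remains to check that $\|V^e-V^*\|\to0$. By (12) and induction, $M-\tau\ge-\tau/(1-\gamma)$ at every stage. The unshaped cost of going is $M-\tau$ at the last state of a chain. At any other state it is $(1-\phi)(M-\tau)+(\gamma-\phi)\delta$, where $\phi\in[0,\gamma]$ is a partial sum of $f(\gamma)$. All costs are thus at least $-\tau/(1-\gamma)$, and $\|V^e-V^*\|\le\tau/(1-\gamma)^2$. ∎

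## D Proof of Theorem 4.1

**Geometric windows.** Here $Q_h^\pi$ and $D^\pi$ are the ordinary value functions for cost $A^e$ and discount $\gamma\lambda$. Exponential reweighting cannot increase the mean of $Q_h^{\pi_t}(s,\cdot)$. The policy improvement theorem then gives $D^{\pi_{t+1}}\le D^{\pi_t}$. Since $D^{\pi_0}=0$, Eq. (11) gives $V^{\pi_t}\le V^e$.

**Making the expert full-support.** In our constructions every state other than $\bot$ has an exit action. Let the expert spread total probability $\zeta$ over the other actions. Reset each exit cost so that the expert's mean cost at that state is zero. Then $V^e=0$ and $c'=c$ still hold. The exit costs are $O(\zeta)$, uniformly in how the probability is spread. For small $\zeta$, a strict policy that never exits stays strict and keeps its value.

**Windows that are not renewal sequences.** Apply this modification to the MDP of Appendix B. By Lemma A.2, the iterates converge to a policy that is worse than the expert at $s_0$.

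For the remaining windows we need an oscillator. Indices are taken modulo 3.

**Lemma D.1.** *Let $\alpha>0$ and $C\ge4$. There is $B\ge C$ with the following property. Suppose that for all $t\ge t_0$,*

$$\theta_i^{t+1}=\theta_i^t-\alpha\big(\tanh(\theta_{i+1}^t/2)+e_i^t\big),\qquad|e_i^t|\le\tfrac1{20}. \tag{13}$$

*If $\theta^{t_0}$ lies in $R=\{\theta_1\ge B,\ \theta_2\le-2B,\ \theta_3\le-C\}$, then $\theta^t\in R$ infinitely often.*

*Proof.* Each coordinate moves by at most $1.1\alpha$ per step. When $|\theta_{i+1}|\ge C$, the coordinate $\theta_i$ moves by at least $0.9\alpha$, in the direction opposite to the sign of $\theta_{i+1}$.

Start in $R$. While $\theta_2\le-C$, the coordinates $\theta_1$ and $\theta_2$ rise and $\theta_3$ falls. This phase ends, and it lasts at least $(2B-C)/(1.1\alpha)$ steps. At its end,

$$\theta_1\ge B+\tfrac9{11}(2B-C),\qquad\theta_2>-C,\qquad\theta_3\le-\tfrac9{11}(2B-C).$$

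Consider the next $\lceil2C/(0.9\alpha)\rceil$ steps. Their number does not depend on $B$. For large $B$, we therefore have $\theta_1\ge2B$ and $\theta_3\le-B$ throughout them. So $\theta_2$ keeps rising and ends at or above $C$.

At that time $J\theta\in R$, where $J\theta=(-\theta_3,-\theta_1,-\theta_2)$. The map $J$ preserves the form of (13), so the argument repeats. Since $J^6=I$, every sixth repetition returns $\theta$ to $R$. ∎

**Renewal sequences that are not geometric.** Here $f_m>0$ for some $m\ge2$. Let $\lambda=h_1$.

*The MDP.* Take a chain of length $m$ over $\bot$ with $d_j=-1$ for $j<m$. Since $f_m>0$ and $f(\gamma)<1$, we can choose $d_m<-1$ so that

$$W(x_1)=\sum_{j\le m}f_j\gamma^jd_j=-\gamma\lambda-20.$$

Replace $x_1$ by three copies $v_1,v_2,v_3$. Give $v_i$ a third action, *pass*, of cost $-1+p(\gamma\lambda+10)$. It moves to $v_{i+1}$ with probability $p$ and to $\bot$ otherwise. Add a state $s_0$ that can exit to $\bot$, or go to $v_3$ at cost $3$. Make the expert full-support as above, and define

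$$\theta_i^t=\ln\frac{\pi_t(\text{go}\,|v_i)}{\pi_t(\text{pass}\,|v_i)},\qquad q_i^t=\frac1{1+e^{-\theta_i^t}}.$$

We are free to choose $\theta^0$. For $p,\zeta\le1/2$, all costs and values are bounded in terms of $h$ and $\gamma$ alone, and $O(\cdot)$ hides only such constants. For fixed $p$ and $\zeta$, we write $o(1)$ for a term that tends to zero as $t\to\infty$, uniformly in $\theta^0$.

*The dynamics.* The policy on $x_2,\dots,x_m$ evolves independently of $\theta^0$ and converges to going, by Lemma A.2. The action values of go, pass and exit at $v_i$ are therefore $-1+o(1)$, $-1+O(p)$ and $O(\zeta)$.

The odds of exiting at $v_i$ start at $(1-\zeta)/\zeta$. For small $p$ and $\zeta$, they are eventually multiplied by at most $e^{-\eta/2}$ per step. Thus exiting has probability $o(1)$. Conditioning on the first action gives

$$W^{\pi_t}(v_i)=-\gamma\lambda-20q_i^t+O(p)+o(1).$$

The increment of $\theta_i$ is $\eta$ times the action value of pass minus that of go, so

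$$\theta_i^{t+1}-\theta_i^t=-10\eta p\,\big(2q_{i+1}^t-1+O(p)+o(1)\big).$$

Note that $2q_i^t-1=\tanh(\theta_i^t/2)$. We can therefore fix small $p$ and $\zeta$, and then $t_0$ independent of $\theta^0$, so that (13) holds with $\alpha=10\eta p$. With the same choices we can ensure that, for $t\ge t_0$,

$$Q_h^{\pi_t}(s_0,\text{go})-Q_h^{\pi_t}(s_0,\text{exit})\le4-20q_3^t, \tag{14}$$

$$V^{\pi_t}(v_3)\ge-\tfrac32-O(q_3^t). \tag{15}$$

Choose $C\ge4$ so that (15) gives $V^{\pi_t}(v_3)\ge-2$ whenever $\theta_3^t\le-C$. Take $B$ from Lemma D.1. Over the first $t_0$ steps, $\theta$ moves by an amount bounded independently of $\theta^0$. Hence $\theta^0=(L,-L,-L)$ with large $L$ gives $\theta^{t_0}\in R$. By the lemma, $\theta^t\in R$ at infinitely many times $t$.

*The loss.* At each such time $\theta_2^t\le0$. Summing (13) for $i=2$ gives

$$\sum_{l=t_0}^{t-1}q_3^l\ge0.4\,t-\kappa$$

for a constant $\kappa$ independent of $t$. By (14), the log-odds of going at $s_0$ are then at least $4\eta t$ minus a constant. Along these times, $\pi_t(\text{go}\,|s_0)\to1$ and $V^{\pi_t}(v_3)\ge-2$. Therefore

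$$\limsup_{t\to\infty}V^{\pi_t}(s_0)\ge3-2\gamma>0=V^e(s_0).\qquad∎$$
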